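\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Eb}{\bar{\mathbf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\title{\LARGE\bf Direct or Iterated:\\ A Short Proof of the Multi-step Prediction Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear system can be forecast over several steps by iterating a learned single-step model or by regressing the whole future on the present. Somalwar, Lee, Pappas, and Matni computed the asymptotic expected loss of both methods. Iteration is better when the state is observed, and direct regression is better when partial observation makes the model misspecified. We give a short, complete proof of their four formulas and both comparisons, under their assumptions. With full observation, the two error constants are given by the Gram matrices of the future states and of their forecasts, so the comparison is the Pythagorean theorem. With partial observation, both formulas are values of the loss at population regression coefficients. The only analytic difficulty is to bound the moments of an inverse sample covariance. We do this with one Gaussian integral, without a covering or blocking argument.
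\end{abstract}

\section{Introduction}

A single-step model has few parameters, but a rollout feeds its errors back into it. A direct multi-step predictor avoids this feedback and has more parameters to learn. Somalwar, Lee, Pappas, and Matni \cite{source} quantified this trade-off for stable linear systems with Gaussian noise. Their main result consists of four asymptotic formulas (Propositions III.1, III.2, IV.1, and IV.2 of \cite{source}) and the two comparisons that follow from them.

A proof has two tasks. It must compute the constants, and it must show that the \emph{expected} loss converges to them. The second task does not follow from the ergodic theorem or from asymptotic normality, because rare datasets with a nearly singular sample covariance could dominate the expectation. This paper simplifies both tasks.

\subsection{Related Work}

\paragraph{Multi-step Prediction}
In \cite{source}, each formula has its own calculation. In the well-specified case these are a sum over overlapping noise windows and a vectorized Kronecker product expansion, and a further matrix decomposition compares the results. Limits are exchanged with expectations by an appeal to dominated convergence, but no dominating function is given. The extended version \cite{extended} keeps these two calculations and uses Vitali's theorem, which requires uniform integrability. It also studies a third predictor and closed-loop control, which we do not consider.

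The question is classical in time series analysis. Yamamoto \cite{yamamoto} and Baillie \cite{baillie} obtained the error of iterated forecasts by linearization. Bhansali \cite{bhansali} and Ing \cite{ing} compared iterated and direct forecasts for scalar autoregressions. We borrow two standard devices from this literature: linearizing the rollout, and regrouping a multi-step regression error by the time index of the noise.

\paragraph{Inverse Sample Covariances}
Moment bounds for least squares in autoregressions were established by Bhansali and Papangelou \cite{bp} and by Findley and Wei \cite{fw}, in settings that go beyond Gaussian noise. The usual route is to prove a small-ball estimate in each direction and then make it uniform, either by covering the sphere \cite{fw} or by PAC-Bayesian averaging over directions \cite{mourtada,tu}. Closest to our argument is that of Ziemann \cite{ziemann}, who combines Laplace transforms of Gaussian quadratic forms with a block decomposition and a covering to get a high-probability bound. We start from the same transform and integrate it over all vectors. This is a matrix form of the familiar way to obtain negative moments of a scalar from its Laplace transform \cite{cressie}.

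\subsection{Contributions}

The four propositions belong to \cite{source}, and we keep their numbering. Our contribution is the proof.
\begin{itemize}
\item One elementary lemma linearizes least squares with control of all moments, and so justifies every limit. It needs only a nonsingular stationary covariance, so singular process noise requires no extra work.
\item One orthogonality calculation gives both well-specified constants as Gram matrices. Their ordering is then immediate, and nothing is vectorized.
\item Each misspecified formula follows from the first lemma in a few lines.
\end{itemize}
We use no result of \cite{source,extended} and no limit theorem for dependent data. The steady-state Kalman filter is needed only to write the misspecified formulas in their original form.

\medskip\noindent
\textbf{Notation}: $\norm{\cdot}$ is the Euclidean or operator norm, $\norm{\cdot}_F$ is the Frobenius norm, and $\otimes$ is the Kronecker product. Horizon indices $i,j$ run over $0,\dots,H-1$ (in \cite{source} they start at $1$), and $\col(X_i)$ stacks $X_0,\dots,X_{H-1}$ vertically. For random matrices, $X_n=\cO(c_n)$ means
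\[
\limsup_{n\to\infty}\E\norm{X_n/c_n}^p<\infty\quad\text{for every }p\ge1.
\]
By the Minkowski and H\"older inequalities, such bounds add and multiply like deterministic ones. They also pass to expectations.

\section{Problem Formulation}

The data $(y_t,u_t)_{t=1}^N$ come from the system
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+B_ww_t,\qquad x_0=0,\\
y_t&=Cx_t+D_vv_t.
\end{aligned}
\end{equation}
Here $u_t\in\R^{d_u}$, $w_t\in\R^{d_x}$, and $v_t\in\R^{d_y}$ are independent standard Gaussian vectors. As in \cite{source}, the spectral radius satisfies $\rho(A)<1$, the pair $(A,[B\ B_w])$ is controllable, and $(A,C)$ is observable.

We write $\E$ for expectation over the training trajectory and $\Eb$ for expectation over an independent stationary trajectory. For a process $a_t$, put $\Sigma_a=\Eb[a_ta_t^\top]$. Controllability gives $\Sigma_x\succ0$.

Fix a horizon $H$ and define the regressors
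\[
\xi_t=\begin{bmatrix}y_t\\u_t\end{bmatrix},\qquad
z_t=\begin{bmatrix}y_t\\u_{t:t+H-1}\end{bmatrix}.
\]
A predictor is a matrix $G$, and its loss is the quadratic polynomial
\[
L(G)=\Eb\norm{y_{t+1:t+H}-Gz_t}^2.
\]

\subsection{Single-step Predictors}
Let $[\hat G_y\ \hat G_u]$ minimize $\sum_{t=1}^{N-1}\norm{y_{t+1}-[G_y\ G_u]\xi_t}^2$. Starting from $\hat y_t=y_t$, iterate
\begin{equation}\label{eq:rollout}
\hat y_{t+i+1}=\hat G_y\hat y_{t+i}+\hat G_uu_{t+i}.
\end{equation}
The single-step predictor $\hat G_N^{SS}$ is the matrix of the map $z_t\mapsto\hat y_{t+1:t+H}$.

\subsection{Multi-step Predictors}
The multi-step predictor $\hat G_N^{MS}$ minimizes $\sum_{t=1}^{N-H}\norm{y_{t+1:t+H}-Gz_t}^2$ over all matrices $G$. In both settings below, Lemma~\ref{lem:ls} shows that the two minimizers are almost surely unique for large $N$.

\section{Well-Specified Setting}\label{s:well}

Let $C=I$ and $D_v=0$, so that $y_t=x_t$. Both $\Sigma_\xi$ and $\Sigma_z$ have the form $\operatorname{diag}(\Sigma_x,I)$ and are positive definite. Iterating \eqref{eq:sys} gives
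\begin{equation}\label{eq:unroll}
x_{t+1:t+H}=G^\star z_t+\Gamma_ww_{t:t+H-1}.
\end{equation}
Here $G^\star$ is the rollout \eqref{eq:rollout} of the true pair $(A,B)$, and $\Gamma_w$ is block lower triangular with $(i,j)$ block $A^{i-j}B_w$ for $j\le i$. The two terms in \eqref{eq:unroll} are independent, so
\[
L(G)=\norm{(G-G^\star)\Sigma_z^{1/2}}_F^2+\norm{\Gamma_w}_F^2.
\]
Only the first term depends on the predictor. To describe it, define for $Q\in\R^{H\times H}$
\[
V(Q)=\tr\big(\Gamma_w(Q\otimes I_{d_x})\Gamma_w^\top\big).
\]

\begin{proposition}\label{p:msw}
Let $M_{MS}^{ij}=\tr(A^{|i-j|})$. As $N\to\infty$,
\[
N\,\E\norm{(\hat G_N^{MS}-G^\star)\Sigma_z^{1/2}}_F^2\to V(M_{MS}+Hd_uI_H).
\]
\end{proposition}

\begin{proposition}\label{p:ssw}
Let $W_i=\sum_{\ell=0}^{i-1}A^\ell B_wB_w^\top(A^\ell)^\top$ and
\[
M_{SS}^{ij}=\tr\big((I-\Sigma_x^{-1}W_{\min\{i,j\}})(A^{|i-j|})^\top\big).
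\]
As $N\to\infty$,
\[
N\,\E\norm{(\hat G_N^{SS}-G^\star)\Sigma_z^{1/2}}_F^2\to V(M_{SS}+d_uI_H).
\]
\end{proposition}

The proofs are in the Appendix. They use the following description of the two matrices.

\subsection{Comparison}

On the stationary trajectory, split each future state into its forecast and its forecast error:
\[
x_{t+i}=\bar x_i+\eta_i,\qquad
\eta_i=\sum_{\ell=0}^{i-1}A^\ell B_ww_{t+i-1-\ell}.
\]
The forecasts obey $\bar x_0=x_t$ and $\bar x_{i+1}=A\bar x_i+Bu_{t+i}$. They are functions of $z_t$, so they are independent of all the $\eta_j$. For $i\le j$, the dynamics give
\[
\Eb[x_{t+i}x_{t+j}^\top]=\Sigma_x(A^{j-i})^\top,\quad
\Eb[\eta_i\eta_j^\top]=W_i(A^{j-i})^\top.
\]
In the inner product $\langle a,b\rangle=\Eb[a^\top\Sigma_x^{-1}b]$, we therefore have
\begin{equation}\label{eq:gram}
\begin{aligned}
M_{MS}^{ij}&=\langle x_{t+i},x_{t+j}\rangle,\\
M_{SS}^{ij}&=\langle x_{t+i},x_{t+j}\rangle-\langle\eta_i,\eta_j\rangle
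=\langle\bar x_i,\bar x_j\rangle.
\end{aligned}
\end{equation}
Thus $M_{MS}-M_{SS}$ is the Gram matrix of the forecast errors, and it is positive semidefinite. The multi-step limit exceeds the single-step limit by
\[
V(M_{MS}-M_{SS})+(H-1)d_u\norm{\Gamma_w}_F^2,
\]
and both terms are nonnegative. For a scalar system without inputs, $\bar x_i=A^ix_t$, so $M_{MS}^{ij}-M_{SS}^{ij}=A^{|i-j|}-A^{i+j}$. This tends to zero as $|A|\to1$.

\section{Misspecified Setting}\label{s:mis}

Now let $C$ be general and $D_vD_v^\top\succ0$, so that $\Sigma_y\succ0$. Following \cite{source}, there are no inputs in this setting, and $z_t=\xi_t=y_t$.

We recall the steady-state Kalman filter \cite{am}. Let $S$ be the stabilizing solution of the filtering Riccati equation for $(A,C,B_wB_w^\top,D_vD_v^\top)$. Put $D_e=(CSC^\top+D_vD_v^\top)^{1/2}$ and $K=ASC^\top D_e^{-2}$. The stationary output then satisfies
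\[
\hat x_{t+1}=(A-KC)\hat x_t+Ky_t,\qquad y_t=C\hat x_t+D_ee_t,
\]
where $\hat x_t$ is a linear function of $(y_s)_{s<t}$, and $e_t$ is standard Gaussian and independent of $(y_s)_{s<t}$. Iterating,
\[
y_{t+1:t+H}=\Phi\hat x_t+G^\star y_t+\Gamma_ee_{t+1:t+H},
\]
where now $\Phi=\col(CA^i(A-KC))$ and $G^\star=\col(CA^iK)$. The matrix $\Gamma_e$ is block lower triangular, with diagonal blocks $D_e$ and $(i,j)$ block $CA^{i-j-1}KD_e$ for $j<i$. By independence,
\begin{equation}\label{eq:misloss}
L(G)=\Eb\norm{\Phi\hat x_t+(G^\star-G)y_t}^2+\norm{\Gamma_e}_F^2.
\end{equation}
The two predictors can now have different limits, so they are compared through the irreducible error $\cB(\hat G_N)=\lim_{N\to\infty}\E L(\hat G_N)$.

\begin{proposition}\label{p:msm}
The limit $\cB(\hat G_N^{MS})$ exists and equals
\[
\tr\big(\Phi(\Sigma_{\hat x}-\Sigma_{\hat x}C^\top\Sigma_y^{-1}C\Sigma_{\hat x})\Phi^\top\big)+\norm{\Gamma_e}_F^2.
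\]
This number is $\min_GL(G)$.
\end{proposition}

\begin{proposition}\label{p:ssm}
Let $P=CA\Sigma_xC^\top\Sigma_y^{-1}$ and $M=G^\star-\col(P^{i+1})$. The limit $\cB(\hat G_N^{SS})$ exists and equals
\begin{multline*}
\tr\big((\Phi+MC)\Sigma_{\hat x}(\Phi+MC)^\top\big)\\
+\tr(MD_eD_e^\top M^\top)+\norm{\Gamma_e}_F^2.
\end{multline*}
This number is $L(\col(P^{i+1}))$.
\end{proposition}

\subsection{Comparison}

The first limit is the minimum of $L$ and the second is a value of $L$. Hence
\[
\cB(\hat G_N^{MS})\le\cB(\hat G_N^{SS}).
\]
The bound $\rho(P)\le1$ of \cite[Lemma I.1]{source} also follows from regression, with strict inequality. The residual $y_{t+1}-Py_t$ contains the independent summand $D_vv_{t+1}$, so its covariance $\Sigma_y-P\Sigma_yP^\top$ is positive definite. Evaluating this form at a left eigenvector of $P$ gives $\rho(P)<1$.

\section{Conclusion}

Both comparisons come from orthogonal projection. In the well-specified setting, iteration replaces the future states in the error constant by their projections onto the regressor. In the misspecified setting, direct regression converges to the projection of the future outputs onto the present one. A single moment bound for least squares turns both observations into statements about expected loss.

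\begin{thebibliography}{99}
\bibitem{source} A. Somalwar, B. D. Lee, G. J. Pappas, and N. Matni, ``Learning with imperfect models: When multi-step prediction mitigates compounding error,'' arXiv:2504.01766, 2025.
\bibitem{extended} A. Somalwar, B. D. Lee, G. J. Pappas, and N. Matni, ``Statistical efficiency of single- and multi-step models for forecasting and control,'' arXiv:2603.23465, 2026.
\bibitem{yamamoto} T. Yamamoto, ``Asymptotic mean square prediction error for an autoregressive model with estimated coefficients,'' \emph{Applied Statistics}, vol. 25, pp. 123--127, 1976.
\bibitem{baillie} R. T. Baillie, ``Asymptotic prediction mean squared error for vector autoregressive models,'' \emph{Biometrika}, vol. 66, pp. 675--678, 1979.
\bibitem{bhansali} R. J. Bhansali, ``Direct autoregressive predictors for multistep prediction: Order selection and performance relative to the plug in predictors,'' \emph{Statistica Sinica}, vol. 7, pp. 425--449, 1997.
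\bibitem{ing} C.-K. Ing, ``Multistep prediction in autoregressive processes,'' \emph{Econometric Theory}, vol. 19, pp. 254--279, 2003.
\bibitem{bp} R. J. Bhansali and F. Papangelou, ``Convergence of moments of least squares estimators for the coefficients of an autoregressive process of unknown order,'' \emph{Ann. Statist.}, vol. 19, pp. 1155--1162, 1991.
\bibitem{fw} D. F. Findley and C.-Z. Wei, ``AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and related models,'' \emph{J. Multivariate Anal.}, vol. 83, pp. 415--450, 2002.
\bibitem{mourtada} J. Mourtada, ``Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices,'' arXiv:1912.10754, 2019.
\bibitem{tu} S. Tu, R. Frostig, and M. Soltanolkotabi, ``Learning from many trajectories,'' arXiv:2203.17193, 2022.
\bibitem{ziemann} I. Ziemann, ``A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes,'' arXiv:2212.09508, 2022.
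\bibitem{cressie} N. Cressie, A. S. Davis, J. L. Folks, and G. E. Policello II, ``The moment-generating function and negative integer moments,'' \emph{Amer. Statist.}, vol. 35, pp. 148--150, 1981.
\bibitem{am} B. D. O. Anderson and J. B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.
\end{thebibliography}

\appendices
\section{Proofs}

Call $a_t$ a \emph{signal} if it is a fixed linear function of $(x_s,u_s,w_s,v_s)_{|s-t|\le H}$, where training variables at negative times are set to zero. Since $\rho(A)<1$, a signal is a moving average of independent Gaussians with geometrically decaying coefficients, truncated at time $0$. Summing geometric series gives constants $c$ and $\gamma<1$ such that
\begin{equation}\label{eq:decay}
\norm{\E[a_sa_t^\top]}\le c\gamma^{|s-t|},\quad
\norm{\E[a_ta_t^\top]-\Sigma_a}\le c\gamma^t.
\end{equation}
Stacking two signals gives a signal, so the same bounds hold for cross-covariances. Below, $n$ is $N-1$ or $N-H$, so $n/N\to1$.

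\begin{lemma}\label{lem:ls}
Let $a_t\in\R^d$ and $b_t$ be signals with $\Sigma_a\succ0$. Put $\Theta=\Eb[b_ta_t^\top]\Sigma_a^{-1}$ and $r_t=b_t-\Theta a_t$. For large $n$, the least squares coefficient $\hat\Theta$ of $(b_t)_{t=1}^n$ on $(a_t)_{t=1}^n$ is almost surely unique, and
\[
\hat\Theta-\Theta=\frac1n\sum_{t=1}^nr_ta_t^\top\Sigma_a^{-1}+\cO(n^{-1})=\cO(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $\hat\Sigma=\frac1n\sum_{t=1}^na_ta_t^\top$. For $\theta\in\R^d$, let $\lambda_1,\dots,\lambda_n\ge0$ be the eigenvalues of the covariance matrix of $(\theta^\top a_t/\sqrt n)_{t=1}^n$. Then $\theta^\top\hat\Sigma\theta$ has the law of $\sum_\ell\lambda_\ell g_\ell^2$, with independent standard Gaussians $g_\ell$. Applying \eqref{eq:decay} to the trace and the Frobenius norm of that matrix gives
\begin{equation}\label{eq:eig}
\Big|\sum_\ell\lambda_\ell-\theta^\top\Sigma_a\theta\Big|\le\frac{\kappa\norm\theta^2}{n},\quad
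\sum_\ell\lambda_\ell^2\le\frac{\kappa^2\norm\theta^4}{n},
\end{equation}
with $\kappa>0$ independent of $n$ and $\theta$.

\emph{Fluctuations.} For $|s|\le1/4$ we have $\E e^{s(g_\ell^2-1)}=e^{-s}(1-2s)^{-1/2}\le e^{2s^2}$. For a unit vector $\theta$, \eqref{eq:eig} then yields
\[
\E\exp\Big(\pm\frac{\sqrt n}{4\kappa}\sum_\ell\lambda_\ell(g_\ell^2-1)\Big)\le e^{1/8}.
\]
Hence $\theta^\top(\hat\Sigma-\Sigma_a)\theta=\cO(n^{-1/2})$, and polarization gives $\hat\Sigma-\Sigma_a=\cO(n^{-1/2})$. This argument does not use $\Sigma_a\succ0$, so it applies to the stacked signal $(a_t,r_t)$. As $\Eb[r_ta_t^\top]=0$, we also get $\frac1n\sum_tr_ta_t^\top=\cO(n^{-1/2})$.

\emph{The inverse.} Fix $p\ge1$, and put $k=4p+d+1$ and $\epsilon=\lambda_{\min}(\Sigma_a)/(2k)$. Write $\tau=\epsilon\norm\theta^2$. By \eqref{eq:eig}, once $n$ is large, every $\theta\ne0$ satisfies $\max_\ell\lambda_\ell\le\tau$ and $\sum_\ell\lambda_\ell\ge k\tau$. Concavity of the logarithm gives $1+\lambda_\ell\ge(1+\tau)^{\lambda_\ell/\tau}$, so
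\[
\E e^{-\theta^\top\hat\Sigma\theta/2}=\prod_\ell(1+\lambda_\ell)^{-1/2}\le(1+\epsilon\norm\theta^2)^{-k/2}.
\]
Since $k>4p+d$, Tonelli's theorem shows that
\[
J=(2\pi)^{-d/2}\int_{\R^d}\norm\theta^{4p}e^{-\theta^\top\hat\Sigma\theta/2}\,d\theta
\]
has expectation bounded uniformly in large $n$. A singular $\hat\Sigma$ would make $J$ infinite, so $\hat\Sigma$ is almost surely invertible. Now $J\sqrt{\det\hat\Sigma}$ is the mean of $\norm\theta^{4p}$ under $\theta\sim\mathcal N(0,\hat\Sigma^{-1})$. By Jensen's inequality it is at least $(\tr\hat\Sigma^{-1})^{2p}$. The Cauchy--Schwarz inequality gives
\[
\big(\E(\tr\hat\Sigma^{-1})^p\big)^2\le\E J\cdot\E\sqrt{\det\hat\Sigma}.
\]
The last factor is bounded because $\hat\Sigma=\cO(1)$. Thus $\hat\Sigma^{-1}=\cO(1)$.

To finish, substitute
\[
\hat\Sigma^{-1}=\Sigma_a^{-1}+\hat\Sigma^{-1}(\Sigma_a-\hat\Sigma)\Sigma_a^{-1}=\Sigma_a^{-1}+\cO(n^{-1/2})
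\]
into the normal equations $\hat\Theta-\Theta=(\frac1n\sum_tr_ta_t^\top)\hat\Sigma^{-1}$.
\end{proof}

The next lemma is the variance calculation for both predictors of Section~\ref{s:well}.

\begin{lemma}\label{lem:iso}
Let $q_{0,t},\dots,q_{H-1,t}$ be signals that depend only on the inputs and on $(w_s)_{s<t}$. Suppose that
\[
\hat G-G^\star=\Gamma_w\col(U_i)+\cO(n^{-1}),\quad U_i=\frac1n\sum_{t=1}^nw_tq_{i,t}^\top.
\]
Then $n\,\E\norm{(\hat G-G^\star)\Sigma_z^{1/2}}_F^2\to V(Q)$, where $Q_{ij}=\Eb[q_{i,t}^\top\Sigma_zq_{j,t}]$.
\end{lemma}

\begin{proof}
We have
\[
nU_i\Sigma_zU_j^\top=\frac1n\sum_{s,t=1}^n(q_{i,s}^\top\Sigma_zq_{j,t})\,w_sw_t^\top.
\]
If $s\ne t$, the later noise vector is independent of the other factors, so the term has mean zero. If $s=t$, the term has mean $\E[q_{i,t}^\top\Sigma_zq_{j,t}]I_{d_x}$, which tends to $Q_{ij}I_{d_x}$ by \eqref{eq:decay}. Therefore $n\,\E\norm{\Gamma_w\col(U_i)\Sigma_z^{1/2}}_F^2\to V(Q)$. The remainder, multiplied by $\sqrt n$, tends to zero in mean square and does not change the limit.
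\end{proof}

\subsection{Proof of Proposition~\ref{p:msw}}

\begin{proof}
Apply Lemma~\ref{lem:ls} to the regression \eqref{eq:unroll}:
\[
\hat G_N^{MS}-G^\star=\Gamma_w\col\Big(\frac1n\sum_{t=1}^nw_{t+i}z_t^\top\Sigma_z^{-1}\Big)+\cO(n^{-1}).
\]
In block $i$, replace $t$ by $t-i$ in the summand. This adds or removes at most $2H$ terms, at a cost of $\cO(n^{-1})$. Lemma~\ref{lem:iso} now applies with $q_{i,t}=\Sigma_z^{-1}z_{t-i}$. By \eqref{eq:gram} and stationarity,
\begin{align*}
Q_{ij}&=\Eb[z_{t-i}^\top\Sigma_z^{-1}z_{t-j}]\\
&=\langle x_{t-i},x_{t-j}\rangle+\sum_{\ell=0}^{H-1}\Eb[u_{t-i+\ell}^\top u_{t-j+\ell}]\\
&=M_{MS}^{ij}+Hd_u\delta_{ij}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition~\ref{p:ssw}}

\begin{proof}
Let $\Delta=[\hat G_y\ \hat G_u]-[A\ B]$. By Lemma~\ref{lem:ls},
\[
\Delta=\frac{B_w}{n}\sum_{t=1}^nw_t\xi_t^\top\Sigma_\xi^{-1}+\cO(n^{-1})=\cO(n^{-1/2}).
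\]
Let $F_i$ be the deterministic matrix that maps $z_t$ to the stacked vector $(\bar x_i,u_{t+i})$. Write $\hat y_{t+i}-\bar x_i=R_iz_t$, so that $\hat G_N^{SS}-G^\star=\col(R_{i+1})$. Subtracting the recursion for $\bar x_i$ from \eqref{eq:rollout} gives $R_0=0$ and $R_{i+1}=\hat G_yR_i+\Delta F_i$. Hence
\[
R_{i+1}=\sum_{j\le i}\hat G_y^{\,i-j}\Delta F_j=\sum_{j\le i}A^{i-j}\Delta F_j+\cO(n^{-1}).
\]
Lemma~\ref{lem:iso} now applies with $q_{i,t}=F_i^\top\Sigma_\xi^{-1}\xi_t$. By \eqref{eq:gram},
\begin{align*}
Q_{ij}&=\tr(\Sigma_\xi^{-1}F_i\Sigma_zF_j^\top)=\Eb[(F_iz_t)^\top\Sigma_\xi^{-1}F_jz_t]\\
&=\langle\bar x_i,\bar x_j\rangle+\Eb[u_{t+i}^\top u_{t+j}]=M_{SS}^{ij}+d_u\delta_{ij}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition~\ref{p:msm}}

\begin{proof}
Lemma~\ref{lem:ls} implies $\E f(\hat\Theta)\to f(\Theta)$ for every polynomial $f$. Take $a_t=y_t$, $b_t=y_{t+1:t+H}$, and $f=L$. The population coefficient $\Theta$ minimizes $L$, so $\E L(\hat G_N^{MS})\to\min_GL(G)$. By \eqref{eq:misloss}, this minimum is $\norm{\Gamma_e}_F^2$ plus the mean squared residual from regressing $\Phi\hat x_t$ on $y_t$. Since $\Eb[\hat x_ty_t^\top]=\Sigma_{\hat x}C^\top$, that residual has covariance $\Phi(\Sigma_{\hat x}-\Sigma_{\hat x}C^\top\Sigma_y^{-1}C\Sigma_{\hat x})\Phi^\top$.
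\end{proof}

\subsection{Proof of Proposition~\ref{p:ssm}}

\begin{proof}
Take $a_t=y_t$ and $b_t=y_{t+1}$ in Lemma~\ref{lem:ls}. Since $\Eb[y_{t+1}y_t^\top]=CA\Sigma_xC^\top$, we have $\Theta=P$. With the polynomial $f(X)=L(\col(X^{i+1}))$, we get $\E L(\hat G_N^{SS})\to f(P)=L(G^\star-M)$. For this predictor, the vector in \eqref{eq:misloss} is
\[
\Phi\hat x_t+My_t=(\Phi+MC)\hat x_t+MD_ee_t.
\]
The two terms on the right are independent, which gives the formula.
\end{proof}

\subsection{A Remark on Rates under Misspecification}

The four propositions are now proved. The appendix of \cite{source} also studies the reducible error $\varepsilon_N=L(\hat G_N)-\cB(\hat G_N)$ in the setting of Section~\ref{s:mis}. Our method gives its rate for both predictors at once.

Take $f$, $\Theta$, and $r_t$ from either of the last two proofs. Put $Z_t=r_ty_t^\top\Sigma_y^{-1}$ and $Y_t=y_ty_t^\top\Sigma_y^{-1}-I$, and let $Z,Y$ be their averages over $1\le t\le n$. The proof of Lemma~\ref{lem:ls} gives
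\[
\hat\Theta-\Theta=Z(I+Y)^{-1}=Z-ZY+\cO(n^{-3/2}).
\]
With derivatives taken at $\Theta$, it follows that
\[
\varepsilon_N=f'[Z-ZY]+\tfrac12f''[Z,Z]+\cO(n^{-3/2}).
\]
By \eqref{eq:decay}, the means of $Z_t$ and $Y_t$ decay geometrically. By \eqref{eq:decay} and the Gaussian fourth-moment formula, their covariances and cross-covariances at lag $k$ are at most a constant times $\gamma^{|k|}$, and tend to their stationary values as $t\to\infty$. Summing over lags,
\begin{multline*}
N\,\E\varepsilon_N\to\sum_{t\ge1}f'[\E Z_t]\\
+\sum_{k\in\mathbb Z}\Eb\big(\tfrac12f''[Z_t,Z_{t+k}]-f'[Z_tY_{t+k}]\big).
\end{multline*}
For the multi-step predictor $f'=0$, and the limit is
\begin{equation}\label{eq:rate}
\sum_{k\in\mathbb Z}\Eb\big[(r_t^\top r_{t+k})(y_t^\top\Sigma_y^{-1}y_{t+k})\big].
\end{equation}

These constants need not agree with those in \cite{source}, where sample covariances are replaced by their limits although their fluctuations contribute at this order. For example, take $H=1$,
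$A=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$, $B_w=\operatorname{diag}(1,0)$, $C=[1\ 1]$, and $D_v=1$. The output autocovariances are $3,1,0,0,\dots$, so \eqref{eq:rate} equals $\frac83-2\cdot\frac7{27}=\frac{58}{27}$. The innovations form is $y_t=\vartheta^{-1/2}(e_t+\vartheta e_{t-1})$ with $\vartheta=(3-\sqrt5)/2$, and the expression in \cite[Appendix I-C]{source} equals $\vartheta^2/3+1/\vartheta-2/3=2$. This discrepancy does not affect the four propositions.

\end{document}
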